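# Noise-induced approximate controllability results for time-fractional stochastic Navier-Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the random forcing of the time-fractional stochastic Navier-Stokes equations can create controllability, and we show that it can. The Caputo order lies in $(\frac12,1)$ and the order $\alpha$ of the dissipation lies in $(1,2]$. The fluid fills a smooth bounded domain with no-slip walls, or a torus, in dimension two or three. The noise is additive, white in time, regular in space and nondegenerate. We assume that the control can act along one nonzero regular velocity field $g$ and along its convection term. When $g$ is a steady Euler flow, this is a single scalar input. If $g$ is real analytic, bounded adapted controls bring all weak solutions that satisfy the energy inequality arbitrarily close in $L^p$ to any random $L^p$ target. If $g$ is only smooth, for instance supported in a small ball, the same holds in probability, provided that $\alpha<2$ and the initial state is regular. For a fluid starting at rest on the two-dimensional torus, with $g$ a Stokes eigenfunction, mean-square approximate controllability is lost if any one of the noise, the convection and the memory is removed.

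## 1. Introduction

The mathematical study of randomly forced Navier-Stokes equations goes back to Bensoussan and Temam [3]. To model memory, the time derivative is often replaced by a Caputo derivative. Mild and weak solutions of the resulting deterministic equations were constructed by Carvalho-Neto and Planas [5] and by Zhou and Peng [23]. Stochastic versions were studied by Zou, Lv and Wu [24] and, recently, by Daw and Lechiheb [8].

Much is known about the control of the classical deterministic equations. Agrachev and Sarychev [1] and Shirikyan [19] proved approximate controllability by finitely many forces that satisfy a saturation condition. On the torus, Buffe, Duca and Parada [4] achieved this with localized forces, 8 in dimension two and 24 in dimension three. Two suitably chosen forces suffice on $\mathbb T^2$ [25]. Huang, Liu and Zhuo [17] treated no-slip walls with a localized control of infinite dimension.

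For the time-fractional stochastic equations, Chaudhary, Reich and Nieto [6] state an approximate controllability theorem. They assume that the linear deterministic system is approximately controllable and that the convection term is uniformly bounded. A bounded quadratic map vanishes, so the second assumption excludes the actual convection term. The first treats the noise as a disturbance to a system that is already controllable.

This suggests a question: **can the equation of [6] be controllable because of its noise, for a control operator that fails without it?** We answer it affirmatively for the problem

$$\partial_t^\eta z+\nu(-\Delta)^{\alpha/2}z+(z\cdot\nabla)z+\nabla \pi=Cv+\frac{dW}{dt},\qquad \nabla\cdot z=0,\qquad z(0)=z_0 \tag{1.1}$$

in $(0,T]\times\mathcal O$. Here $\mathcal O$ is either a smooth bounded connected domain in $\mathbb R^d$, with $z=0$ on $\partial\mathcal O$, or the torus $\mathbb T^d$, with fields of mean zero. As in [6], the dissipation is a power of the Stokes operator. Unless stated otherwise,

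$$d\in\{2,3\},\qquad \tfrac12<\eta<1,\qquad 1<\alpha\le2,\qquad \nu,T>0 .$$

For $\eta\le\frac12$ the stochastic convolution has infinite variance.

Suppose that the noise is regular and nondegenerate, and that the range of $C$ contains a regular field $g\neq0$ and its convection term. Our results concern weak solutions that satisfy the energy inequality.

- If $g$ is real analytic, then (1.1) is approximately controllable in $L^p$ (Theorem 2).
- If $g$ is only smooth, $\alpha<2$ and $z_0$ is regular, then (1.1) is approximately controllable in probability (Theorem 3). One scalar input acting in an arbitrarily small ball is then enough.
- On $\mathbb T^2$, any single Stokes eigenfunction controls (1.1) from rest in mean square. It does not do so without noise, without convection, or when $\eta=1$ (Theorem 4).

No saturation condition is imposed on the control, and the noise may be arbitrarily weak. We know of no earlier controllability theorem for (1.1) with its true convection term and a control of finite rank.

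The mechanism is as follows. Put $\gamma=\eta-\frac12$. Over a time $h$ the noise displaces the velocity by about $h^\gamma$. Because of the memory, part of this displacement is undone in the next time step, and an adapted controller can predict that part. We make the amplitude of $g$ oscillate with size $h^{-\gamma}$, in step with the prediction. The convection term multiplies the two oscillations and produces a mean force of order one. The side effects are $O(h^{\eta/2-\gamma})=O(h^{(1-\eta)/2})$, which tends to zero because $\eta<1$.

This resembles Maxwell's demon. Its closest mathematical relatives are Wong-Zakai limits with modified drift [20], the divergent Wong-Zakai constant for singular Volterra kernels [2], and the shifting of renormalization constants in support theorems [7, 15]. We also use fast oscillations as in [1, 19], and wave packets with prescribed stress as in convex integration [9]. An energy inequality is averaged over fast periods in [17] as well. Theorem 3 uses a nonlocal approximation property of the kind found in [12], which we prove by the moment argument of [10].

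Section 2 contains the energy estimates. Section 3 proves existence, constructs the control and proves Theorems 2 and 3. Section 4 gives examples and proves Theorem 4.

## 2. Notations and preliminaries

Let $H$ be the usual space of solenoidal $L^2$ fields, with norm $\|\cdot\|$. Let $P$ be the Helmholtz projection and $A=-P\Delta$ the Stokes operator. Put

$$A_\alpha=\nu A^{\alpha/2},\qquad V=D(A^{\alpha/4}),\qquad \|u\|_V=\|A_\alpha^{1/2}u\|,\qquad Y=D(A^2)\subset C^2(\overline{\mathcal O}).$$

For a ball $\mathcal B\subset\mathcal O$, let $\mathcal V(\mathcal B)\subset Y$ be the space of smooth solenoidal fields with compact support in $\mathcal B$. We write

$$b(u,w,\phi)=\int_{\mathcal O}(u\cdot\nabla)w\cdot\phi,\qquad G(u)=-P(u\cdot\nabla)u,\qquad L_uw=P[(u\cdot\nabla)w+(w\cdot\nabla)u].$$

Thus $G(u+w)=G(u)+G(w)-L_uw$. For $z\in H$, we define $G(z)\in Y'$ by $\langle G(z),\phi\rangle=b(z,\phi,z)$. We abbreviate $L^q(0,T;X)$ to $L^qX$. The letter $K$ denotes constants, which are deterministic unless we say otherwise.

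Let $k(t)=t^{\eta-1}/\Gamma(\eta)$ for $t>0$ and $k(t)=0$ otherwise. Set $I^\eta f(t)=\int_0^tk(t-s)f(s)\,ds$. The Caputo derivative of a $C^1$ function is $D^\eta y=I^{1-\eta}y'$. We use the fractional Grönwall inequality [16, Lemma 7.1.1]: if $x\ge0$ is bounded and $x\le c+\Lambda I^\eta x$ on $[0,T]$, then $x\le Kc\exp(K\Lambda^{1/\eta})$.

Let $\omega_1,\omega_2,\dots$ be independent Brownian motions on $(\Sigma,\mu,\mathcal P)$. Let $\{\mu_t\}$ be the augmented filtration generated by them and by an independent $\sigma$-field $\mu_0$. We assume throughout that

$$W(t)=\sum_m\omega_m(t)c_m,\qquad \sum_m\|c_m\|_Y<\infty .$$

Then $Z(t)=\int_0^tk(t-s)\,dW(s)$ is a Gaussian element of $C([0,T];Y)$. Put $Z_*=\sup_t\|Z(t)\|_Y$. The Itô isometry and Fernique's theorem give, for all finite $r\ge1$ and $c$,

$$\|Z(t)-Z(s)\|_{L^r(\Sigma;Y)}\le K_r|t-s|^\gamma,\qquad E\exp(cZ_*^{1/\eta})<\infty. \tag{2.1}$$

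The second bound uses $1/\eta<2$.

Let $U$ be a separable Hilbert space and let $C:U\to H$ be bounded and linear. The set $U_{ad}$ consists of the continuous adapted $U$-valued processes that are bounded by a deterministic constant. "Adapted" always means progressively measurable. The abstract form of (1.1) is

$$D^\eta z=-A_\alpha z+G(z)+Cv+\frac{dW}{dt},\qquad z(0)=z_0. \tag{2.2}$$

A *mesh* is a number $h=2^{-n}T$, and its *cells* are the intervals $[jh,(j+1)h)$. On each cell, $\Pi_hf$ denotes the mean of $f$, and $f^h$ denotes the value of $f$ at the left endpoint. A *step process* is a finite sum $\sum_i1_{S_i}1_{[s_i,t_i)}F_i$, where $s_i,t_i$ are mesh points, $S_i\in\mu_{s_i}$, and the $F_i$ are fixed vectors. For $X$ separable and $r<\infty$, step processes are dense among the adapted elements of $L^r(\Sigma\times(0,T);X)$.

For a path $y$ in $H$, extended by $y(0)$ to negative times, put

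$$\mathcal D(y)(t)=\frac{\eta}{2\Gamma(1-\eta)}\int_{-\infty}^t\frac{\|y(t)-y(s)\|^2}{(t-s)^{1+\eta}}\,ds,$$

$$\mathcal E_t(y)=\tfrac12\|y(t)\|^2+I^\eta\big[\mathcal D(y)+\|y\|_V^2\big](t),\qquad \mathcal N_t(y)^2=\sup_{0\le s\le t}\mathcal E_s(y).$$

**Definition 1.** Fix a sample point. A *weak solution* of (2.2) is a path $z=y+Z$, with $y$ weakly continuous in $H$, such that $y=z_0+I^\eta[-A_\alpha z+G(z)+Cv]$ in $Y'$ and, for all $t\in[0,T]$,

$$\mathcal E_t(y)\le\tfrac12\|z_0\|^2+I^\eta\big[\langle Cv-A_\alpha Z,y\rangle-b(z,Z,y)\big](t). \tag{2.3}$$

**Definition 2.** Equation (2.2) is *approximately controllable in $L^p$ from $z_0$* if the following holds for every $z_T\in L^p(\Sigma,\mu_T;H)$ and $\varepsilon>0$. There are $v\in U_{ad}$ and a random variable $\Upsilon$ with $\|\Upsilon\|_{L^p}\le\varepsilon$ such that, almost surely, every weak solution satisfies $\|z(T)-z_T\|\le\Upsilon$.

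When the solution is unique, this says that the reachable set is dense in $L^p(\Sigma,\mu_T;H)$, which is the notion used in [6].

The following identity is well known; see [22].

**Lemma 1.** *Let $y=y(0)+I^\eta f$, where $y(0)$ and the bounded function $f$ take values in a finite-dimensional subspace of $H$. Then*

$$\tfrac12\|y(t)\|^2+I^\eta\mathcal D(y)(t)=\tfrac12\|y(0)\|^2+I^\eta\langle f,y\rangle(t).$$

*Proof.* For $f\in C_c^\infty(0,T)$, the formula

$$D^\eta y(t)=\frac{\eta}{\Gamma(1-\eta)}\int_{-\infty}^t\frac{y(t)-y(s)}{(t-s)^{1+\eta}}\,ds$$

gives $\langle D^\eta y,y\rangle=\frac12D^\eta\|y\|^2+\mathcal D(y)$, and we apply $I^\eta$. In general, approximate $f$ boundedly and almost everywhere. The corresponding paths converge uniformly and are bounded in $C^\eta$, so dominated convergence applies. ∎

A *comparison path* is a path $u=u(0)+I^\eta f+Z$ with $u(0)\in Y$ and $f\in L^\infty Y$. We put

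$$|u|_*=\|u(0)\|_Y+\|f\|_{L^\infty Y},\qquad \mathcal F(u)=f+A_\alpha u-G(u).$$

Thus $\mathcal F(u)$ is the force that would make $u$ a solution. Note that $\|u-Z\|_{C^\eta([0,T];Y)}\le K|u|_*$.

**Lemma 2.** *If $z$ is a weak solution, $u$ is a comparison path and $e=z-u$, then*

$$\mathcal E_t(e)\le\tfrac12\|e(0)\|^2-I^\eta\big[b(e,u,e)+\langle\mathcal F(u)-Cv,e\rangle\big](t).$$

*Proof.* Put $y=z-Z$ and $\bar y=u-Z$, and let $f_z=-A_\alpha z+G(z)+Cv\in L^\infty Y'$. Let $P_n$ be the spectral projections of $A$. Apply the polarized form of Lemma 1 to $P_ny$ and $P_n\bar y$. Since $y\in C^\eta([0,T];Y')$ and $\bar y\in C^\eta([0,T];Y)$, we may let $n\to\infty$:

$$\langle y,\bar y\rangle(t)+2I^\eta\mathcal D(y,\bar y)(t)=\langle z_0,u(0)\rangle+I^\eta[\langle f_z,\bar y\rangle+\langle f,y\rangle](t).$$

Here $\mathcal D(\cdot,\cdot)$ is the bilinear form of $\mathcal D$. In the same way, Lemma 1 holds for $\bar y$. Add that identity to (2.3) and subtract the one above. The convection terms combine to

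$$b(z,Z,y)+b(z,\bar y,z)=b(z,u,e)=b(e,u,e)-\langle G(u),e\rangle,$$

because $b(z,Z,Z)=b(z,u,u)=0$. Collecting the linear terms gives the claim. ∎

The next lemma shows that the memory term $\mathcal D$ absorbs fast oscillations. For $\Theta\in L^4V'$, let $[\Theta]$ be the least constant such that $|I^\eta\langle\Theta,e\rangle(t)|\le[\Theta]\,\mathcal N_t(e)$ for all $t$ and all weakly continuous $e$ with $\mathcal N_T(e)<\infty$.

**Lemma 3.** *Let $h$ be a mesh.*

(a) $[\Theta]\le K\|\Theta\|_{L^4V'}$.

(b) *If $\Pi_h\Theta=0$, then $[\Theta]\le Kh^{\eta/2}\|\Theta\|_{L^4H}$.*

(c) *If $\phi\in L^\infty Y$ and $\Pi_h\phi=0$, then $|I^\eta b(e,\phi,e)(t)|\le Kh^{\eta/2}\|\nabla\phi\|_\infty\,\mathcal N_t(e)^2$.*

*Proof.* Since $k\in L^2(0,T)$, we have $I^\eta(\theta^2)\le K\|\theta\|_{L^4}^2$ for scalar functions $\theta$. With the Cauchy-Schwarz inequality, this proves (a).

Suppose that $\theta$ has mean zero on every cell contained in $[0,t]$. A cell $J\subset[0,t-h]$ contributes at most $h^{3/4}\|\theta\|_{L^4(0,t)}\operatorname{osc}_Jk(t-\cdot)$ to $|I^\eta\theta(t)|$. Since $k$ is monotone on $(0,\infty)$, these oscillations sum to at most $k(h)$. The rest of $[0,t]$ has length at most $2h$, and there we use Hölder's inequality. Hence

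$$|I^\eta\theta(t)|\le Kh^{\eta-1/4}\|\theta\|_{L^4(0,t)}\le Kh^{\eta/2}\|\theta\|_{L^4(0,t)}. \tag{2.4}$$

On each cell, let $\tilde e$ be the mean of $e$ over the preceding cell. For $s\le t$ we have $\|\tilde e(s)\|\le\sqrt2\,\mathcal N_t(e)$ and

$$\|e(s)-\tilde e(s)\|^2\le\frac1h\int_{s-2h}^s\|e(s)-e(s')\|^2ds'\le Kh^\eta\,\mathcal D(e)(s). \tag{2.5}$$

For (b), apply (2.4) to $\theta=\langle\Theta,\tilde e\rangle$. By (2.5), the remainder is at most $Kh^{\eta/2}(I^\eta\|\Theta\|^2)^{1/2}(I^\eta\mathcal D(e))^{1/2}$.

For (c), apply (2.4) to $\theta=b(\tilde e,\phi,\tilde e)$. The remainder is at most $K\|\nabla\phi\|_\infty\mathcal N_t(e)\,I^\eta\|e-\tilde e\|$, and (2.5) applies again. ∎

## 3. Existence and Controllability Results

We shall use the following conditions.

1. The span of the vectors $c_m$ is dense in $D(A^{1/2})$.
2. There are a nonzero field $g\in Y\cap C^\infty(\mathcal O)$ and $v_1,v_2\in U$ with $Cv_1=g$ and $Cv_2=G(g)$.
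3. The field $g$ is real analytic in $\mathcal O$.

None of them is needed for existence.

**Theorem 1.** *Let $z_0$ be $\mu_0$-measurable with values in $H$, and let $v\in U_{ad}$. Almost surely, (2.2) has a weak solution. If $\mathcal O=\mathbb T^2$ and both $z_0$ and $C$ take values in $D(A^{1/2})$, then this solution is unique and adapted.*

*Proof.* In this proof, constants may depend on the sample point. Consider the Galerkin equation

$$y_n=P_nz_0+I^\eta P_n[-A_\alpha z_n+G(z_n)+Cv],\qquad z_n=y_n+Z.$$

By Lemma 1, $y_n$ satisfies (2.3) with equality and with initial value $P_nz_0$. The right side is at most $K(1+I^\eta\|y_n\|^2)$. Hence $y_n$ exists on $[0,T]$ and is bounded in $L^\infty H\cap L^2V\cap C^\eta([0,T];Y')$.

A subsequence therefore converges in $C([0,T];Y')$, weakly in $H$ at every time, and strongly in $L^2H$. We may assume that it converges strongly in $H$ at almost every time. Dominated convergence and Fatou's lemma show that the limit gives a weak solution $z'$.

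On $\mathbb T^2$, the vorticity form of the convection term gives $|\langle G(z_n),Ay_n\rangle|\le K\|z_n\|\|Z\|_Y\|\nabla y_n\|$. Applying Lemma 1 to $A^{1/2}y_n$, we find $z'\in L^\infty D(A^{1/2})$.

Let $z$ be any weak solution, and use Lemma 2 with $u_n=Z+P_n(z'-Z)$. Since $V\subset L^4$, the map $G:D(A^{1/2})\to V'$ is continuous and bounded on bounded sets. Hence

$$\mathcal F(u_n)-Cv=(I-P_n)(A_\alpha Z-Cv)+P_nG(z')-G(u_n)\to0\quad\text{in }L^4V'.$$

Since $\alpha>1$, we also have $|b(e,u_n,e)|\le K\|e\|_{L^4}^2\le\frac12\|e\|_V^2+K\|e\|^2$. Grönwall's inequality gives $z=z'$. The whole Galerkin sequence then converges, so $z$ is adapted. ∎

We now define the signals from which the control is built. Fix a nonzero function $\chi_0\ge0$ in $C_c^\infty(0,1)$, and put

$$\chi=\chi_0',\qquad \kappa=\sqrt{2/\pi}\int_0^1\chi_0(s)\,[k(s)-k(1+s)]\,ds .$$

We have $\kappa>0$ because $\eta<1$. For a mesh $h$, let $a_m=0$ on $[0,h)$ and

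$$a_m(t)=h^{-\gamma}\chi(t/h-j)\,\operatorname{sgn}\big(\omega_m(jh)-\omega_m(jh-h)\big),\qquad jh\le t\le(j+1)h,\quad j\ge1. \tag{3.1}$$

This process is smooth and adapted, and $\Pi_ha_m=0$.

**Lemma 4.** *Let $\Psi_m=a_m(Z-Z^h)$ and $r<\infty$. Then $\Psi_m(t)$ is bounded in $L^r(\Sigma;Y)$, uniformly in $t$ and $h$. For every cell $J$ of a fixed mesh,*

$$\frac1{|J|}\int_J\Psi_m\,dt\to\kappa c_m\quad\text{in }L^r(\Sigma;Y)\text{ as }h\to0 .$$

*Proof.* The bound follows from (2.1). Introduce the Brownian motions $\tilde\omega_n(x)=h^{-1/2}\omega_n(hx)$ and the function $\psi(x)=\int_0^1\chi(s)k(x+s)\,ds$. This function is bounded and vanishes for $x\le-1$. Since $\chi$ has mean zero, $\psi(x)=O(x^{\eta-2})$ as $x\to\infty$. Thus $\psi\in L^2(\mathbb R)$.

By the stochastic Fubini theorem, the mean of $\Psi_m$ over the $j$-th cell of $h$, for $j\ge1$, is $\sum_nU_{j,n}c_n$, where

$$U_{j,n}=\operatorname{sgn}\big(\tilde\omega_m(j)-\tilde\omega_m(j-1)\big)\int_0^{j+1}\psi(j-x)\,d\tilde\omega_n(x).$$

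Each moment of $U_{j,n}$ is bounded uniformly in $j,n,h$. Conditioning on the increment inside the sign, and then integrating by parts, we get

$$EU_{j,n}=\delta_{mn}\sqrt{2/\pi}\int_0^1\psi(x)\,dx=\delta_{mn}\kappa .$$

Restrict the stochastic integral to $x\ge j-l$, where $l\ge1$ is an integer. This preserves the mean and changes $U_{j,n}$ by at most $\|\psi\|_{L^2(l,\infty)}$ in $L^2(\Sigma)$. Two restricted variables are independent when their indices $j$ differ by more than $l$.

The average of $M$ consecutive $U_{j,n}$ is therefore within $K\sqrt{l/M}+\|\psi\|_{L^2(l,\infty)}$ of $\delta_{mn}\kappa$ in $L^2(\Sigma)$. Let $M\to\infty$ and then $l\to\infty$. The moment bounds upgrade the convergence to $L^r$, and they allow us to sum over $n$ because $\sum\|c_n\|_Y<\infty$. ∎

Fix $r\in[4,\infty)$. The next definition says that the control can imitate a force $F$ in the inequality of Lemma 2.

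**Definition 3.** An adapted process $F\in L^r(\Sigma\times(0,T);V')$ is *realizable* if, for every $\delta>0$, there are

- a control $v\in U_{ad}$,
- a random variable $\Xi\ge0$ with $\|\Xi\|_{L^r}\le\delta$, and
- a random path $\zeta\in C^1([0,T];Y)$ with $\zeta(0)=\zeta(T)=0$,

with the following property. Almost surely, for every weak solution $z$ with control $v$, every comparison path $u$ and every $t$, the path $e=z-u-\zeta$ satisfies

$$\mathcal E_t(e)\le\tfrac12\|e(0)\|^2-I^\eta\big[b(e,u,e)+\langle\mathcal F(u)-F,e\rangle\big](t)+\Xi(1+|u|_*)\,\mathcal N_t(e)+\delta\,\mathcal N_t(e)^2. \tag{3.2}$$

By Lemma 3(a), the realizable processes form a closed subset of $L^r(\Sigma\times(0,T);V')$.

**Lemma 5.** *Assume (1) and (2). If $\beta$ is a bounded adapted process in $D(A^{1/2})$, then $L_g\beta$ is realizable.*

*Proof.* The operator $L_g:D(A^{1/2})\to H$ is bounded. By (1) and closedness, we may assume that $\beta=\sum_{m\le M}\beta_mc_m$ with real step processes $\beta_m$. Take meshes $h<\sigma$ such that the $\beta_m$ are constant on the cells of $\sigma$. Define

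$$a=-\frac1\kappa\sum_{m\le M}\beta_ma_m,\qquad \zeta=ag,\qquad v=(D^\eta a)\,v_1-a^2v_2. \tag{3.3}$$

The process $a$ is smooth and adapted, and it vanishes at $0$ and $T$. It satisfies $\Pi_ha=0$, $|a|\le Kh^{-\gamma}$ and $|a'|\le Kh^{-\gamma-1}$. In particular $v\in U_{ad}$.

We apply Lemma 2 with the comparison path $u+ag$. By (3.3),

$$\mathcal F(u+ag)-Cv=\mathcal F(u)+aA_\alpha g+aL_gu=\mathcal F(u)-L_g\beta+\Theta_1+\Theta_2+\Theta_3,$$

where

$$\Theta_1=a(A_\alpha g+L_gu^h),\qquad \Theta_2=aL_g\big((u-Z)-(u-Z)^h\big),\qquad \Theta_3=\sum_{m\le M}\beta_mL_g(c_m-\kappa^{-1}\Psi_m).$$

We have $\Pi_h\Theta_1=0$, $\frac\eta2-\gamma=\frac{1-\eta}2$ and $\eta-\gamma=\frac12$. Lemma 3 therefore gives

$$[\Theta_1]\le Kh^{(1-\eta)/2}(1+Z_*+|u|_*),\qquad [\Theta_2]\le Kh^{1/2}|u|_*,$$

$$|I^\eta b(e,ag,e)(t)|\le Kh^{(1-\eta)/2}\mathcal N_t(e)^2,\qquad [\Theta_3]\le K\sigma^{\eta/2}\|\Theta_3\|_{L^4H}+K\|\Pi_\sigma\Theta_3\|_{L^4H}.$$

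The process $\Theta_3$ depends on neither $u$ nor $z$. By Lemma 4, $\|\Theta_3\|_{L^4H}$ is bounded in $L^r(\Sigma)$ uniformly in $h$. For fixed $\sigma$, the same lemma shows that $\|\Pi_\sigma\Theta_3\|_{L^4H}\to0$ in $L^r(\Sigma)$ as $h\to0$. Choosing first $\sigma$ and then $h$ small gives (3.2). ∎

We next show that the range of $L_g$ almost contains many wave packets. Let $\xi$ be a unit vector, and let $\mathcal B\subset\mathcal O$ be a ball on which $g\cdot\xi\ne0$. For $w\in C_c^\infty(\mathcal B;\mathbb C^d)$ with $w\cdot\xi=0$, put

$$\Phi_N[w]=\operatorname{div}\Big(\frac{e^{iN\xi\cdot x}}{iN}(w\otimes\xi-\xi\otimes w)\Big)=e^{iN\xi\cdot x}\Big(w+\frac{(\xi\cdot\nabla)w-(\nabla\cdot w)\xi}{iN}\Big). \tag{3.4}$$

The matrix is antisymmetric, so the real and imaginary parts of $\Phi_N[w]$ lie in $\mathcal V(\mathcal B)$.

**Lemma 6.** *Assume (2). For every $n$, the real and imaginary parts of $\Phi_N[w]$ are within $O(N^{-n})$ of $L_g\mathcal V(\mathcal B)$ in $H$, as $N\to\infty$.*

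*Proof.* We complexify all spaces. By (3.4), it suffices to prove the estimate for $P(e^{iN\xi\cdot x}w)$ with arbitrary $w\in C_c^\infty(\mathcal B;\mathbb C^d)$. The case $n=0$ is clear. Put

$$\varphi=\frac1{iN}\Phi_N\Big[\frac{w-(w\cdot\xi)\xi}{g\cdot\xi}\Big],\qquad \pi_N=\frac{w\cdot\xi}{iN}\,e^{iN\xi\cdot x}.$$

The terms of order one cancel in the expression

$$e^{iN\xi\cdot x}w-(g\cdot\nabla)\varphi-(\varphi\cdot\nabla)g-\nabla\pi_N=e^{iN\xi\cdot x}(N^{-1}w_1+N^{-2}w_2),$$

where $w_1,w_2\in C_c^\infty(\mathcal B;\mathbb C^d)$ do not depend on $N$. Apply $P$. The estimate of order $n$ for $w_1$ and $w_2$ then gives the estimate of order $n+1$ for $w$. ∎

Let $\mathcal O_g=\{x\in\mathcal O:g(x)\ne0\}$. Let $\mathcal X$ be the closure in $V'$ of the fields $P\operatorname{div}R$, where $R$ is a smooth symmetric matrix field with compact support in $\mathcal O_g$.

**Lemma 7.** *Assume (1) and (2). Every adapted $F\in L^r(\Sigma\times(0,T);\mathcal X)$ is realizable.*

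*Proof. Step 1: decomposition of the stress.* Call a field *elementary* if it has the form $-P\operatorname{div}(\rho^2\theta\otimes\theta)$. Here $\theta$ is a unit vector, $\rho\in C_c^\infty(\mathcal B)$, and there is a unit vector $\xi\perp\theta$ with $g\cdot\xi\ne0$ on the ball $\mathcal B$. We claim that each $P\operatorname{div}R$ as above is a finite sum of elementary fields.

Given $x_0\in\operatorname{supp}R$, choose an orthonormal basis $(\mathbf e_i)$ such that none of the vectors $\mathbf e_i$ and $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$, $i<j$, is parallel to $g(x_0)$. Let $\theta$ run through these vectors, and let $\xi$ be the normalized projection of $g(x_0)$ onto $\theta^\perp$. Then $g\cdot\xi\ne0$ on a small ball around $x_0$.

The matrices $\theta\otimes\theta$ span the symmetric matrices, and their sum is $dI$. For a large constant $M$, we can therefore write $MI-R=\sum_\theta\rho_\theta^2\,\theta\otimes\theta$ with smooth positive functions $\rho_\theta$. Cover $\operatorname{supp}R$ by finitely many such balls, and take subordinate cutoffs $\varrho_l$ with $\sum\varrho_l^2=1$ on $\operatorname{supp}R$. Multiply the identity for the $l$-th ball by $\varrho_l^2$ and sum. Since $P\operatorname{div}(\varrho_l^2I)=0$, the claim follows.

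By closedness, it remains to treat

$$F=-\sum_{i=1}^n\iota_i(t)\,P\operatorname{div}(\rho_i^2\theta_i\otimes\theta_i),\qquad \iota_i=1_{S_i}1_{[s_i,t_i)},\quad S_i\in\mu_{s_i}.$$

*Step 2: the oscillating field.* Fix an integer $n_0\ge3/\gamma$. Let $N$ be a large power of $2$, and put $\tau=TN^{-n_0}$. Then $\tau$ is a mesh, the $\iota_i$ are constant on its cells, and

$$\tau^\eta+\tau^{\eta/2}+\tau^\gamma\le KN^{-3}.$$

Choose smooth $1$-periodic functions $\chi_1,\dots,\chi_{2n}$ that have mean zero, vanish near the integers and are orthonormal in $L^2(0,1)$. Let $\Phi_i=\Phi_N[\rho_i\theta_i]$, formed with the corresponding vector $\xi_i$, and put

$$\phi(t)=\sum_{i=1}^n\iota_i(t)\big[\chi_{2i-1}(t/\tau)\operatorname{Re}\Phi_i+\chi_{2i}(t/\tau)\operatorname{Im}\Phi_i\big].$$

This process is smooth and adapted, and it vanishes at $0$ and $T$. It satisfies

$$\Pi_\tau\phi=0,\qquad \|\phi\|_\infty\le K,\qquad\|\nabla\phi\|_\infty\le KN,\qquad \|A_\alpha\phi\|\le KN^2 .$$

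By orthonormality, $\Pi_\tau(\phi\otimes\phi)=\sum_i\iota_i\operatorname{Re}(\Phi_i\otimes\overline{\Phi_i})$. The phases cancel in these products, so (3.4) gives $\|\Pi_\tau G(\phi)-F\|\le K/N$.

The process $D^\eta\phi$ is a linear combination of the fields $\operatorname{Re}\Phi_i$ and $\operatorname{Im}\Phi_i$, with adapted coefficients bounded by $K/\tau$. Lemma 6, with order $n_0+1$, gives a bounded adapted process $\beta$ in $D(A^{1/2})$ such that $\|D^\eta\phi-L_g\beta\|\le K/N$.

*Step 3: the errors.* By Lemma 5, $L_g\beta$ is realizable. Let $v,\Xi_1,\zeta_1$ correspond to a tolerance $\delta_1$. Apply (3.2) for $L_g\beta$ with the comparison path $u+\phi$. Then $e=z-u-\zeta$ with $\zeta=\phi+\zeta_1$, and

$$\mathcal F(u+\phi)-L_g\beta=\mathcal F(u)-F+\Theta_1+\Theta_2+\Theta_3,$$

where

$$\Theta_1=D^\eta\phi-L_g\beta+F-\Pi_\tau G(\phi),\qquad \Theta_2=A_\alpha\phi+L_{u^\tau}\phi-G(\phi)+\Pi_\tau G(\phi),\qquad \Theta_3=L_{u-u^\tau}\phi .$$

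Since $\Pi_\tau\Theta_2=0$, Lemma 3 gives

$$[\Theta_1]\le K/N,\qquad [\Theta_2]\le K\tau^{\eta/2}N^2(1+Z_*+|u|_*),$$

$$[\Theta_3]\le KN\big(\tau^\eta|u|_*+\|Z-Z^\tau\|_{L^4Y}\big),\qquad |I^\eta b(e,\phi,e)(t)|\le K\tau^{\eta/2}N\,\mathcal N_t(e)^2 .$$

By (2.1), $\|Z-Z^\tau\|_{L^4Y}$ is $O(\tau^\gamma)$ in $L^r(\Sigma)$. These four errors therefore contribute $O(1/N)$ to the tolerance in (3.2).

Finally, $1+|u+\phi|_*\le K_N(1+|u|_*)$ with a deterministic constant $K_N$. Choosing first $N$ large and then $\delta_1$ small gives (3.2) for $F$. ∎

**Lemma 8.** *Let $v,\Xi,\zeta$ be as in Definition 3, with $\delta\le\frac1{16}$. Suppose that a comparison path satisfies $\|\nabla u(t)\|_\infty\le\Lambda+\ell(t)$, where $\Lambda,\ell\ge0$ and $I^\eta\ell\le\frac1{16}$. Then every weak solution satisfies*

$$\|z(T)-u(T)\|\le K_0e^{K_0\Lambda^{1/\eta}}\Big(\|z_0-u(0)\|+\|\mathcal F(u)-F\|_{L^4V'}+\Xi(1+|u|_*)\Big),$$

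*where $K_0$ depends only on $\eta,\alpha,\nu,T$ and $\mathcal O$.*

*Proof.* Denote the last bracket by $B$, and write $\mathcal N_t=\mathcal N_t(e)$. By (3.2) and Lemma 3(a),

$$\mathcal E_t(e)\le\tfrac12B^2+2\Lambda I^\eta(\mathcal N^2)(t)+\tfrac3{16}\mathcal N_t^2+KB\,\mathcal N_t .$$

The right side is nondecreasing in $t$, so it also bounds $\mathcal N_t^2$. Hence $\mathcal N^2\le KB^2+4\Lambda I^\eta(\mathcal N^2)$. Grönwall's inequality and $\zeta(T)=0$ finish the proof. ∎

**Theorem 2.** *Assume (1)–(3). Let $1\le p<\infty$ and $z_0\in L^p(\Sigma,\mu_0;H)$. Then (2.2) is approximately controllable in $L^p$ from $z_0$.*

*Proof.* We first show that $\mathcal X=V'$. Let $\psi\in V$ annihilate $\mathcal X$. Its symmetric gradient vanishes in $\mathcal O_g$, so $\psi$ is an infinitesimal rigid motion on each component of $\mathcal O_g$. Extend $\psi$ to $\mathbb R^d$ by zero, or periodically in the case of the torus. By interpolation between $H$ and $D(A^{1/2})$, the extension lies in $H^{\alpha/2}_{loc}$.

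Fix a unit vector $\theta$. Almost every line parallel to $\theta$ has the following three properties.

- The field $\psi$ has a continuous representative on it, because $\alpha/2>\frac12$.
- It meets $\partial\mathcal O$ in a finite set.
- It meets the zero set of $g$ in a countable set. Indeed, that zero set is Lebesgue null by (3), and $g$ is analytic along each segment of the line in $\mathcal O$.

On such a line, $\psi\cdot\theta$ is constant on each interval contained in $\mathcal O_g$, and it vanishes outside $\overline{\mathcal O}$. It is thus a continuous function with countable range, and hence constant. Since $\theta$ is arbitrary, the symmetric gradient of $\psi$ vanishes on $\mathbb R^d$. As $\psi$ is compactly supported, or periodic with mean zero, we get $\psi=0$. This proves $\mathcal X=V'$.

Now fix $z_T$ and $\varepsilon$, and take $r=\max(4,2p)$. Choose $0<T'<T$ and a $\mu_{T'}$-measurable variable $w$, with finitely many values in $Y$, such that

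$$\|w+Z(T)-z_T\|_{L^p(\Sigma;H)}\le\varepsilon/2 .$$

Let $\vartheta:[0,T]\to[0,1]$ be smooth, with $\vartheta=0$ on $[0,T']$ and $\vartheta(T)=1$. Then $\|\nabla(Z+\vartheta w)\|_\infty\le\Lambda:=K(1+Z_*)$. The variable $M=K_0e^{K_0\Lambda^{1/\eta}}$ is independent of $\mu_0$, and it has all moments by (2.1).

Choose a $\mu_0$-measurable variable $w_0$, with finitely many values in $Y$, such that $\|M\|_{L^p}\|z_0-w_0\|_{L^p(\Sigma;H)}\le\varepsilon/4$. Let $\vartheta_0:[0,T]\to[0,1]$ be smooth, with $\vartheta_0(0)=1$ and $\vartheta_0(T)=0$. Take its support so short that $\ell=\vartheta_0\|\nabla w_0\|_\infty$ satisfies $I^\eta\ell\le\frac1{16}$. Put

$$u=Z+\vartheta_0w_0+\vartheta w,\qquad F=\mathcal F(u). \tag{3.5}$$

Then $|u|_*\le K$, and $F$ is adapted with $\|F\|\le K(1+Z_*)^2$. By Lemma 7, $F$ is realizable. By Lemma 8, every weak solution satisfies

$$\|z(T)-z_T\|\le\|w+Z(T)-z_T\|+M\|z_0-w_0\|+KM\,\Xi .$$

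The $L^p$ norm of the right side is at most $\frac34\varepsilon+K\|M\|_{L^{2p}}\delta$. This is at most $\varepsilon$ for small $\delta$. ∎

**Remark 1.** If $G(g)=0$, we may take $v_2=0$. The force in (3.3) is then $(D^\eta a)g$, so a single scalar input is used. The control is computed from the data and the past of the noise. It never uses the solution, which is why one control serves all weak solutions.

When $g$ vanishes on an open set, $\mathcal X$ is smaller than $V'$. For $\alpha<2$, the nonlocality of $A_\alpha$ makes up for this.

We use the following results of Giga [13, 14], which are classical on the torus. For $1<q<\infty$, the Stokes operator $A_q$ on the solenoidal space $L^q_\sigma$ generates a bounded analytic semigroup $e^{-tA}$ that decays exponentially. Moreover, $D(A_q^{s/2})\subset H^{s,q}$ for $0\le s\le2$.

**Lemma 9.** *Let $1<\alpha<2$ and $2\le q<\infty$, and let $\mathcal B\subset\mathcal O$ be a ball. The fields $P\operatorname{div}R-A_\alpha\Delta\varphi$, with $R\in C_c^\infty(\mathcal B)$ symmetric and $\varphi\in\mathcal V(\mathcal B)$, are dense in $L^q_\sigma$.*

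*Proof.* Let $\psi\in L^{q'}_\sigma$ annihilate these fields. For $\varphi\in\mathcal V(\mathcal B)$ we have

$$-A\varphi=\Delta\varphi=\operatorname{div}(\nabla\varphi+\nabla\varphi^{\mathsf T})\in\mathcal V(\mathcal B).$$

Hence

$$\langle\psi,A^n\varphi\rangle=\langle\psi,A^{n+\alpha/2}\varphi\rangle=0\qquad(n\ge1). \tag{3.6}$$

Take $\varphi$ of Gevrey order $\frac32$, and put $f(t)=\langle\psi,e^{-tA}A\varphi\rangle$. This function and all its derivatives vanish at $0$ and decay exponentially at infinity. Also $|f^{(n)}|\le K^{n+1}(n!)^3$. Taylor's formula gives $|f(t)|\le K^{n+1}(n!)^2t^n$. Optimizing in $n$, we get $|f(t)|\le Ke^{-c/\sqrt t}$ with $c>0$.

Insert the formula

$$A^{\alpha/2-1}=\frac1{\Gamma(1-\alpha/2)}\int_0^\infty t^{-\alpha/2}e^{-tA}\,dt$$

into (3.6). This gives $\int_0^\infty t^{-\alpha/2}f^{(n)}(t)\,dt=0$. After $n$ integrations by parts,

$$\int_0^\infty t^{-\alpha/2-n}f(t)\,dt=0\qquad(n\ge1).$$

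The substitution $t=x^{-2}$ shows that all moments of the even function $|x|^{\alpha-1}f(x^{-2})$ vanish. This function decays exponentially, so its Fourier transform is analytic and hence zero. Thus $f=0$. By mollification with a Gevrey kernel, the same holds for every $\varphi\in\mathcal V(\mathcal B)$.

Fix $t_0>0$, and let $\psi_\lambda$ be the projections of $e^{-t_0A}\psi\in H$ onto the eigenspaces of $A$. By uniqueness of Dirichlet series, each $\psi_\lambda$ is orthogonal to $\mathcal V(\mathcal B)$. Hence $\operatorname{curl}\psi_\lambda=0$ in $\mathcal B$. This curl solves a Helmholtz equation, so it is analytic and vanishes in all of $\mathcal O$. Therefore $\|\nabla\psi_\lambda\|=\|\operatorname{curl}\psi_\lambda\|=0$, and $e^{-t_0A}\psi=0$. Letting $t_0\to0$ gives $\psi=0$. ∎

**Theorem 3.** *Assume (1), (2) and $\alpha<2$. Let $z_0$ be $\mu_0$-measurable with values in $Y$, and let $z_T$ be $\mu_T$-measurable with values in $H$. For every $\varepsilon>0$ there are $v\in U_{ad}$ and an event of probability at least $1-\varepsilon$ on which every weak solution satisfies $\|z(T)-z_T\|\le\varepsilon$.*

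*Proof.* Choose $q$ and $\alpha'$ with $1+d/q<\alpha'<\alpha$, and put $X=D(A_q^{\alpha'/2})\subset C^1(\overline{\mathcal O})$. The map $G:X\to L^q_\sigma$ is Lipschitz on bounded sets. The problem $D^\eta y+A_\alpha y=f$, $y(0)=0$, is solved by

$$\mathcal Kf(t)=\int_0^t(t-s)^{\eta-1}M_{\eta,\eta}(t-s)f(s)\,ds,$$

where $M_{\eta,\eta}(t)=E_{\eta,\eta}(-t^\eta A_\alpha)$ is the Mittag-Leffler operator. Analyticity and subordination give $\|M_{\eta,\eta}(t)\|_{L^q_\sigma\to X}\le Kt^{-\eta\alpha'/\alpha}$, as in [6, Lemmas 1 and 3]. Hence $\mathcal K$ is bounded from $L^mL^q_\sigma$ to $C([0,T];X)$ for some finite $m$.

Define $u$ as in (3.5), with $w_0=z_0$. Choose $w$ so that $\mathcal P(\|u(T)-z_T\|>\varepsilon/2)<\varepsilon/3$. The process $\mathcal F(u)$ is adapted and continuous in $L^q_\sigma$.

Fix a ball $\mathcal B\subset\mathcal O_g$. Approximate $\mathcal F(u)$ by step processes, use Lemma 9, and smooth each time indicator inside its interval. This gives adapted processes $R_j$ and $\varphi_j$ such that

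$$f_j:=P\operatorname{div}R_j-A_\alpha\varphi_j\to\mathcal F(u)\quad\text{in }L^mL^q_\sigma,\text{ in probability}.$$

These processes are smooth and vanish near $0$ and $T$. The stress $R_j$ is symmetric with compact support in $\mathcal B$, and $\varphi_j$ takes values in a finite-dimensional subspace of $\Delta\mathcal V(\mathcal B)$.

Let $\mathsf r$ be the radial retraction of $X$ onto its unit ball, and consider

$$y_j=\mathcal K\big[f_j-\mathcal F(u)+G(u+\mathsf r(y_j))-G(u)\big].$$

For each sample point the nonlinearity is globally Lipschitz, with a constant independent of $j$. Picard iteration gives a continuous adapted solution. Grönwall's inequality, of order $\eta(1-\alpha'/\alpha)$, shows that $y_j\to0$ in $C([0,T];X)$ in probability. Fix $j$ so that the event

$$S=\Big\{\sup_t\|y_j(t)\|_X\le1,\ \ \|y_j(T)\|\le\varepsilon/4\Big\}$$

has probability greater than $1-\varepsilon/3$, and drop the index $j$.

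The paths $u_n=u+\varphi+e^{-A/n}y$ are comparison paths with $u_n(0)=z_0$. The variable $\Lambda=\sup_{n,t}\|\nabla u_n(t)\|_\infty$ is almost surely finite. On $S$ we have $\|u_n(T)-u(T)\|\le\varepsilon/4$, and $\mathcal F(u_n)$ converges in $L^4H$ to

$$F^*=P\operatorname{div}R+D^\eta\varphi+P\operatorname{div}\big[(u+y)\otimes\varphi+\varphi\otimes(u+y)+\varphi\otimes\varphi\big].$$

Each term is the projected divergence of a symmetric $C^1$ matrix field with compact support in $\mathcal B$. Thus $F^*$ is a continuous adapted process in $\mathcal X$. By Lemma 7, its truncation $F=F^*1_{\{\|F^*\|\le l\}}$ is realizable for every $l$.

Apply Lemma 8 to $u_n$, with $\ell=0$. Choose $n$ large, then $l$ large, and then $\delta$ small. We obtain $\|z(T)-u_n(T)\|\le\varepsilon/4$ for every weak solution, on $S$ minus an event of probability at most $\varepsilon/3$. The triangle inequality completes the proof. ∎

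**Remark 2.** Theorems 2 and 3 concern additive noise. They do not cover the state-dependent coefficients allowed in [6], and they give no bound on the cost of the control. Uniqueness and adaptedness of solutions are asserted only in the case stated in Theorem 1.

## 4. Example

Let $c_m$ be nonzero multiples of a basis of Stokes eigenfunctions, with $\sum\|c_m\|_Y<\infty$. Then condition (1) holds, however small the multiples are. The following control operators are covered.

- **Any of our domains, two inputs.** Let $g$ be any Stokes eigenfunction, and let $C(s_1,s_2)=s_1g+s_2G(g)$. Since $\Delta(\Delta+\lambda)g=0$, where $\lambda$ is the eigenvalue, $g$ is analytic and Theorem 2 applies.
- **The unit disc or $\mathbb T^3$, one input.** In the disc take $g=J_1(j_{1,1}|x|)\,x^\perp/|x|$, where $j_{1,1}$ is the first positive zero of the Bessel function $J_1$. On $\mathbb T^3$ take $g=(\sin x_2,0,0)$. Both are eigenfunctions with $G(g)=0$, so Theorem 2 applies to $Cv=vg$.
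- **Any of our domains, one localized input.** For $d=2$, take $g=\nabla^\perp\psi$ with $\psi$ a radial bump function. For $d=3$, take a rescaled copy of Gavrilov's smooth, compactly supported steady Euler flow [11]. In both cases $G(g)=0$, and $g$ can be supported in any prescribed ball. For $\alpha<2$, Theorem 3 applies to $Cv=vg$.

On $\mathbb T^2$, we can show that noise, convection and memory are all needed. The quadratic form in the proof is the classical one for forcing at a single wavenumber [18, 21].

**Theorem 4.** *Let $\mathcal O=\mathbb T^2$, let $g\neq0$ satisfy $Ag=\lambda g$, and let $Cv=vg$ for $v\in\mathbb R$. Assume (1), and let $z_0=0$ and $2\le p<\infty$. Then (2.2) is approximately controllable in $L^p$ for every $\eta\in(\frac12,1)$. This property fails after any one of the following changes:*

(a) *$W$ is replaced by $0$;*

(b) *$G$ is replaced by $0$;*

(c) *$\eta$ is replaced by $1$.*

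*If $\lambda$ is the first eigenvalue, the failure in (a) holds from every $z_0\in D(A^{1/2})$.*

*Proof.* The field $g$ is a trigonometric polynomial. Its vorticity is proportional to its stream function, so $G(g)=0$. Theorem 2 therefore applies.

For the negative statements, put $Q(z)=\|\nabla z\|^2-\lambda\|z\|^2$. On $\mathbb T^2$,

$$\langle G(z),(A-\lambda)z\rangle=0,\qquad \langle g,(A-\lambda)z\rangle=0. \tag{4.1}$$

(a) The equation has a solution with values in $\mathbb Rg$, and by Theorem 1 it is the only one. Now let $\lambda$ be the first eigenvalue and $z_0\in D(A^{1/2})$. Apply Lemma 1 to $(A-\lambda)^{1/2}y_n$, where $y_n$ are the Galerkin solutions. By (4.1) and lower semicontinuity, $Q(z(T))\le Q(z_0)$ for every control. This confines $z(T)$ to a proper closed subset of $H$.

(b) The component of $z(T)$ orthogonal to $g$ does not depend on the control.

(c) Now (2.2) is the usual two-dimensional Itô equation. Its solution has paths in $C([0,T];H^1)\cap L^2H^{1+\alpha/2}$, with finite second moments. Every eigenvalue $\lambda'$ of $A$ satisfies

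$$(\lambda')^{\alpha/2}(\lambda'-\lambda)\ge\lambda^{\alpha/2}(\lambda'-\lambda).$$

Itô's formula and (4.1) therefore give

$$\frac d{dt}EQ(z)\le-2\nu\lambda^{\alpha/2}EQ(z)+\sum_m\|\nabla c_m\|^2 .$$

Hence, for every $v\in U_{ad}$,

$$E\|\nabla z(T)\|^2\le\lambda E\|z(T)\|^2+T\sum_m\|\nabla c_m\|^2 .$$

This inequality passes to limits in $L^2(\Sigma;H)$. It is violated by a large multiple of any eigenfunction whose eigenvalue exceeds $\lambda$. ∎
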